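# Unbiased Estimation of Finite Quantum Systems: the Least Error and the Cost of Commuting Observables

Claude

*Autonomous unpublished manuscript*

> **Abstract:** Unbiased estimation of a $k$-level density matrix from $n$ copies is considered, with the mean squared Hilbert–Schmidt distance as the error. For all $k$, $n$ and every spectrum, the least average error over the states with that spectrum is determined, allowing arbitrary measurements. It is attained by the debiased Keyl estimate of Pelecanos, Spilecki and Wright. The measurement is then restricted to commuting observables on the $n$ copies, with no ancilla or external randomness. For fixed $k$ and large $n$, an exactly unbiased scheme of this kind is constructed. Its error exceeds the optimum, which is of order $1/n$, by $O(n^{-3/2}\log^6 n)$ uniformly in the state. Every such scheme exceeds the optimum by at least a constant times $(\log n/n)^{3/2}$ at some state. For a qubit this lower bound is the exact order.

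## 1 Introduction

State estimation requires a measurement and a rule that turns its outcome into a matrix. Petz, Hangos and Magyar [1] take the entries of this matrix to be commuting observables on $n$ copies, whose expectations are the entries of the true state. They obtain commutativity by spending separate copies on each entry. For a $k$-level system the mean squared error is then of order $k^3/n$. We ask how small the error of an exactly unbiased estimate can be, first for arbitrary measurements and then for commuting observables.

The best average error over states of a given spectrum is known for one copy [2], and for linear inversion of fixed basis measurements [3], where it is of order $k^2/n$. For joint measurements there is an asymptotic theory, which does not impose exact unbiasedness [4, 5]. Pelecanos, Spilecki and Wright [7] made Keyl's estimate [6] unbiased. They proved it optimal within a family using Keyl's measurement and left open whether another measurement can do better. Theorem 1 shows that none can on average, for any $k$, $n$ and spectrum.

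Commuting approximations of sample means in operator norm were obtained by Ogata [8], and for qubits with the rate $n^{-1/7}$ by Herrera [9]. These results give neither exact unbiasedness nor an error of order $1/n$. Theorems 2 and 3 show that, for fixed $k$, the worst-case cost of commutativity is $n^{-3/2}$ up to logarithmic factors. For a qubit they also determine the logarithm.

## 2 Unbiased estimation schemes

Let $\mathcal H=\mathbb C^k$, $k\ge2$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. Vectors in $\mathbb R^k$ are identified with diagonal matrices. The decreasing list of eigenvalues of a self-adjoint $x$ is $x^\downarrow$, and $|x^\downarrow-y^\downarrow|\le\|x-y\|_2$ by the Hoffman–Wielandt inequality. Positive constants $c,C$, and those implicit in $O$ and $\asymp$, depend only on $k$.

Fix an orthonormal basis $T_0=I/\sqrt k,T_1,\dots,T_{k^2-1}$ of the self-adjoint matrices. A **scheme** is a POVM $M$ on $\mathcal H^{\otimes n}$, with finite second moments, whose outcome $x$ is a self-adjoint matrix of trace $n$. The estimate is $x/n$; it need not be positive. The scheme is **unbiased** if $x/n$ has mean $\rho$ in every state $\rho^{\otimes n}$. If $V_n(\rho)$ is the mean quadratic error matrix for the parameters $\operatorname{Tr}\rho T_a$, then
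$$\operatorname{Tr}V_n(\rho)=\mathbb E\|x/n-\rho\|_2^2 .$$
The scheme is **commuting** if $x=(n/k)I+\sum_{a\ge1}y_aT_a$, where $y$ results from measuring commuting self-adjoint operators $X_a$ on $\mathcal H^{\otimes n}$.

**Example 1.** The scheme of [1] measures each of $E_{ii}$ ($i<k$), $E_{ij}+E_{ji}$ and $\mathrm i(E_{ij}-E_{ji})$ ($i<j$) on its own $n/(k^2-1)$ copies. It is unbiased and commuting. The off-diagonal entries contribute
$$\frac{k^2-1}{n}\Big(k-1-\sum_{i\ne j}|\rho_{ij}|^2\Big)\ge\frac{(k^2-1)(k-1)^2}{kn}$$
to its error. $\square$

We need some standard representation theory [10]. Schur–Weyl duality gives
$$\mathcal H^{\otimes n}=\bigoplus_\lambda\mathcal H_\lambda\otimes\mathbb C^{m_\lambda},\qquad \rho^{\otimes n}=\bigoplus_\lambda\pi_\lambda(\rho)\otimes I,\qquad \sum_{i=1}^nA^{(i)}=\bigoplus_\lambda J_\lambda(A)\otimes I,$$
where $\lambda$ runs over the partitions of $n$ into at most $k$ parts and $A^{(i)}$ is $A$ acting on copy $i$. Let $v_\lambda$ be a unit highest weight vector. With $l_i=\lambda_i+k-i$ and $\Delta(l)=\prod_{i<j}(l_i-l_j)$,
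$$d_\lambda:=\dim\mathcal H_\lambda=\frac{\Delta(l)}{\prod_{i<j}(j-i)},\qquad m_\lambda=\frac{n!\,\Delta(l)}{\prod_i l_i!}.\tag{1}$$
In particular $\sum_\lambda d_\lambda\le(n+1)^{k^2}$. Put $p=\rho^\downarrow$. The bounds $m_\lambda\le\binom n\lambda$ and $\operatorname{Tr}\pi_\lambda(\rho)\le d_\lambda\prod p_i^{\lambda_i}$, together with Pinsker's inequality, give the familiar estimate (cf. [11])
$$\operatorname{Prob}_\rho(\lambda):=m_\lambda\operatorname{Tr}\pi_\lambda(\rho)\le d_\lambda e^{-|\lambda-np|^2/2n}.\tag{2}$$

For an operator $X$, let $[X]_\lambda$ be the normalized partial trace over $\mathbb C^{m_\lambda}$ of its compression to block $\lambda$. Then $M_\lambda=[M]_\lambda$ is a POVM on $\mathcal H_\lambda$. The operators $\rho^{\otimes n}$ span $\bigoplus B(\mathcal H_\lambda)\otimes I$. Hence the scheme is unbiased if and only if
$$\int\operatorname{Tr}(xA)\,M_\lambda(dx)=J_\lambda(A)\qquad\text{for all }\lambda,A.\tag{3}$$
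For a commuting scheme this reads $[X_a]_\lambda=J_\lambda(T_a)$.

**Example 2.** Let $P_{\lambda,U}$ be the projection onto $\pi_\lambda(U)v_\lambda$, and put
$$\lambda_i^\uparrow=\lambda_i+\#\{j:\lambda_j<\lambda_i\}-\#\{j:\lambda_j>\lambda_i\}.$$
The **debiased Keyl scheme** [7] uses the POVM $d_\lambda P_{\lambda,U}\otimes I\,dU$, where $dU$ is Haar measure, and reports $x=U\lambda^\uparrow U^*$.

It is unbiased by [7, Theorem 1.3]; here is a short verification. Let $\partial_Y$ be the derivative along $Ue^{tY}$, extended complex linearly in $Y$, and let $B=U^*AU$. The vector $v_\lambda$ is annihilated by $J_\lambda(E_{ji})$, $i\ne j$, unless $\lambda_i>\lambda_j$. Therefore
$$J_\lambda(A)P_{\lambda,U}=\sum_i\lambda_iB_{ii}P_{\lambda,U}+\sum_{\lambda_i>\lambda_j}B_{ji}\,\partial_{E_{ji}}P_{\lambda,U}.$$
Since $\partial_{E_{ji}}B_{ji}=B_{jj}-B_{ii}$ and $\int P_{\lambda,U}\,dU=I/d_\lambda$, integration by parts gives (3). $\square$

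## 3 The least quadratic error

The quadratic Casimir operator is $\sum_{a\ge0}J_\lambda(T_a)^2=\langle\lambda,\lambda^\uparrow\rangle I$. Its mean in $\rho^{\otimes n}$ is $nk+n(n-1)\operatorname{Tr}\rho^2$. Put
$$s_\lambda=|\lambda^\uparrow|^2-\langle\lambda,\lambda^\uparrow\rangle=\sum_{i<j}(\lambda_i^\uparrow-\lambda_j^\uparrow).$$
In Example 2 we have $\|x\|_2=|\lambda^\uparrow|$, so the error of that scheme is
$$R_n(\rho):=\frac{k-\operatorname{Tr}\rho^2}{n}+\frac1{n^2}\sum_\lambda\operatorname{Prob}_\rho(\lambda)\,s_\lambda .$$
It depends only on the spectrum. By (2),
$$\lim_{n\to\infty} nR_n(\rho)=k-\operatorname{Tr}\rho^2+\sum_{i<j}(p_i-p_j)\in[k-1,\,2k-1].\tag{4}$$

**Theorem 1.** *For all $k\ge2$, $n\ge1$, every unbiased scheme and every state $\rho$,*
$$\int\operatorname{Tr}V_n(U\rho U^*)\,dU\ge R_n(\rho).$$
*Suppose that equality holds for an invertible $\rho$. Then each $M_\lambda$ is concentrated on the matrices $U\lambda^\uparrow U^*$, its density with respect to $\operatorname{Tr}M_\lambda$ is $P_{\lambda,U}$, and the scheme is not commuting.*

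*Proof.* Let $\mathbb E_\lambda$ be expectation with respect to $\operatorname{Tr}M_\lambda(dx)/d_\lambda$, and put $\varepsilon_\lambda=\mathbb E_\lambda\|x\|_2^2-|\lambda^\uparrow|^2$. Unbiasedness and Schur's lemma give
$$\int\operatorname{Tr}V_n(U\rho U^*)\,dU-R_n(\rho)=\frac1{n^2}\sum_\lambda\operatorname{Prob}_\rho(\lambda)\,\varepsilon_\lambda.\tag{5}$$
We show that $\varepsilon_\lambda\ge0$. For any linear map $F$ from matrices to $B(\mathcal H_\lambda)$, (3) implies
$$\frac1{d_\lambda}\int\operatorname{Tr}\big(F(x)M_\lambda(dx)\big)=\frac1{d_\lambda}\sum_{a\ge0}\operatorname{Tr}F(T_a)J_\lambda(T_a).\tag{6}$$
Thus the left side is the same for all unbiased schemes.

Let $j<k$ satisfy $\lambda_j>\lambda_{j+1}$. Subtracting $1$ from the first $j$ parts gives a partition $\mu$. The vector $v_\mu\otimes(e_1\wedge\dots\wedge e_j)$ is a highest weight vector of weight $\lambda$. So it is the image of $v_\lambda$ under an isometric intertwiner
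$$W:\mathcal H_\lambda\to\mathcal H_\mu\otimes\textstyle\bigwedge^j\mathcal H.$$
Take $F(x)=W^*(I\otimes J_{(1^j)}(x))W$. The largest eigenvalue of $J_{(1^j)}(x)$ on $\bigwedge^j\mathcal H$ is $x_1^\downarrow+\dots+x_j^\downarrow$, so this number is an upper bound for $F(x)$. On the other hand,
$$\operatorname{Tr}F(U\lambda^\uparrow U^*)P_{\lambda,U}=\lambda_1^\uparrow+\dots+\lambda_j^\uparrow.$$
Comparing the given scheme with Example 2 in (6), we obtain
$$\mathbb E_\lambda(x_1^\downarrow+\dots+x_j^\downarrow)\ge\lambda_1^\uparrow+\dots+\lambda_j^\uparrow .$$

Multiply by $\lambda_j^\uparrow-\lambda_{j+1}^\uparrow$, which is nonnegative and vanishes when $\lambda_j=\lambda_{j+1}$, and sum over $j$. Both $x$ and $\lambda^\uparrow$ have trace $n$, so the result is $\mathbb E_\lambda\langle x^\downarrow,\lambda^\uparrow\rangle\ge|\lambda^\uparrow|^2$. Consequently
$$\varepsilon_\lambda\ge\mathbb E_\lambda|x^\downarrow-\lambda^\uparrow|^2\ge0.$$

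If $\rho$ is invertible, every $\lambda$ has positive probability. Equality then forces $x^\downarrow=\lambda^\uparrow$ almost everywhere for $M_\lambda$. The largest eigenvalue of $J_\lambda(\lambda^\uparrow)$ is $\langle\lambda,\lambda^\uparrow\rangle$. It is simple, because a lowering operator that does not annihilate $v_\lambda$ lowers it strictly. Equation (6) with $F=J_\lambda$ now identifies the density.

Finally, $\lambda^\uparrow$ determines $\lambda$. In a commuting scheme attaining equality, each joint eigenspace would therefore lie in one block. As $m_{(n)}=1$, the restrictions of the $X_a$ to the symmetric subspace would be the operators $J_{(n)}(T_a)$, which do not commute. $\square$

For $n=1$ the theorem is Scott's bound $k^2+k-1-\operatorname{Tr}\rho^2$ [2]. Embeddings such as $W$ are also a tool in the work of Lieb and Solovej on coherent states [12].

The theorem implies that the least worst-case error of an unbiased scheme is $\max_\rho R_n(\rho)$. It also implies, by continuity, that no unbiased scheme improves on Example 2 at one state without being worse at another.

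## 4 Von Neumann measurements in one block

In this section $\lambda$ is fixed. Put
$$L=1+|\lambda-(n/k)\mathbf 1|,\qquad g=\min_{i<k}(\lambda_i-\lambda_{i+1}),\qquad q_\lambda=|\lambda^\uparrow|^2-n^2/k,\qquad D=\binom k2 .$$
Then $s_\lambda\le CL$, and $\|J_\lambda(A)\|\le CL\|A\|$ for traceless $A$. We look for a basis in which all $J_\lambda(A)$ are nearly diagonal.

The first lemma iterates Berg's gradual exchange [13], a device also used in [9]. On $\mathbb C^N$ with basis $e_0,\dots,e_{N-1}$, let $S_Ne_i=e_{i+1}$, with $e_N=0$, and let $Q_Ne_i=(i/N)e_i$.

**Lemma 1.** *If $N=2^r$, there are a normal contraction $S'$ and a self-adjoint $Q'$ commuting with it such that*
$$\|S_N-S'\|_2^2+\|Q_N-Q'\|_2^2\le C\log(2N).$$

*Proof.* For $r\le1$ take zero. Otherwise let $b=2^{\lfloor r/2\rfloor}$ and divide the basis into consecutive groups $u_1,\dots,u_b,u_1',\dots,u_b'$. In each group put
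$$f_i=\cos\theta_i\,u_i+\sin\theta_i\,u_i',\qquad f_i'=-\sin\theta_i\,u_i+\cos\theta_i\,u_i',\qquad\theta_i=\frac{\pi(i-1)}{2(b-1)}.$$
Change $S_N$ so that $f_i\mapsto f_{i+1}$ and $f_i'\mapsto f_{i+1}'$ for $i<b$. The change has norm at most $\pi/(2(b-1))$.

The shift already maps $f_b'$ to $-f_1'$. It maps $f_b$ to the vector $f_1$ of the next group, or to zero in the last group. Thus the $f_i$ of all groups together carry $S_{N/2}$, and the $f_i'$ of each group carry a unitary. Change $Q_N$, by $O(b/N)$ in norm, to be $Q_{N/2}$ on the former vectors and constant on the latter vectors of each group.

We have reached the direct sum of $(S_{N/2},Q_{N/2})$ and a commuting normal pair. After iteration, each total error has the form $\sum_{i\le r}E_i$, with $\operatorname{rank}E_i\le2^i$ and $\|E_i\|\le C2^{-i/2}$. Hence $|\operatorname{Tr}E_i^*E_j|\le C2^{-|i-j|/2}$, and summation finishes the proof. $\square$

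Let $\kappa_\lambda$ be the minimum, over orthonormal bases of $\mathcal H_\lambda$, of
$$\frac1{d_\lambda}\sum_a\big\|\text{off-diagonal part of }J_\lambda(T_a)\big\|_2^2 .$$

**Lemma 2.** *We have $\kappa_\lambda\le CL^2\log^2(2L)/(g+1)$. If $k=2$, then $\kappa_\lambda\le CL\log(2L)$.*

*Proof.* We use the orthonormal Gelfand–Tsetlin basis [14]. It is indexed by the patterns $\Lambda=(\lambda_{r,i})_{1\le i\le r<k}\in\mathbb Z^D$ with $\lambda_{r+1,i}\ge\lambda_{r,i}\ge\lambda_{r+1,i+1}$, where row $k$ is $\lambda$. The operator $J_\lambda(E_{rr})$ multiplies by the difference of the sums of rows $r$ and $r-1$. With $l_{r,i}=\lambda_{r,i}-i+1$, the operator $J_\lambda(E_{r,r+1})$ increases one entry $\lambda_{r,i}$ by $1$, with coefficient
$$a_{r,i}=\left|\frac{\prod_{j\le r+1}(l_{r,i}-l_{r+1,j})\prod_{j\le r-1}(l_{r,i}-l_{r-1,j}+1)}{\prod_{j\ne i}(l_{r,i}-l_{r,j})(l_{r,i}-l_{r,j}+1)}\right|^{1/2}.$$

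Let $h(\Lambda)$ be the smallest slack in the interlacing inequalities. As a function on $\mathbb R^D$, it is concave and $2$-Lipschitz for the maximum norm.

For $r<r'$, the operator $J_\lambda(E_{rr'})$ increases one entry $\lambda_{t,i_t}$ in each row $r\le t<r'$. When $h\ge C$, its coefficient is (cf. [15])
$$\pm\prod_{t=r}^{r'-1}a_{t,i_t}\prod_{t=r+1}^{r'-1}\big(z_t(z_t+1)\big)^{-1/2},\qquad z_t=l_{t,i_t}-l_{t-1,i_{t-1}}.\tag{7}$$
This follows by induction from $E_{r,t+1}=[E_{rt},E_{t,t+1}]$. The two orders of multiplication give the product of the coefficients times $\sqrt{(z_t+1)/z_t}$ and $\sqrt{z_t/(z_t+1)}$. By interlacing, the sign depends only on the indices, and every linear factor in (7) has absolute value at least $h-C$.

Partition the patterns into the maximal dyadic cubes of $\mathbb Z^D$ whose side $N$ satisfies $N\le1+h$ throughout the cube. Maximality gives $N\le1+h\le6N$ on each cube. The coefficients of the raising operators there are bounded by $H=CL$. If $k=2$, the formula for $a_{1,1}$ allows $H=C\sqrt{LN}$. In both cases $N\le CH$.

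By (7), the coefficients are Lipschitz functions of $\Lambda/N$ on the cube, with constant $CH$. For bounded $N$ this follows from boundedness alone. The diagonal generators satisfy the same Lipschitz bound. Extend the coefficients to $\mathbb R^D$, preserving these bounds.

Deleting the matrix entries that leave a cube costs at most $CH^2N^{D-1}$ in squared Hilbert–Schmidt norm. Identify the space of the cube with $(\mathbb C^N)^{\otimes D}$. Each raising operator becomes a bounded number of terms
$$\Big(\prod_{i\in F}S^{(i)}_N\Big)f\big(Q_N^{(1)},\dots,Q_N^{(D)}\big),\qquad F\subset\{1,\dots,D\}.$$
Replace $S_N,Q_N$ by the operators of Lemma 1, here and in the diagonal generators. For two commuting self-adjoint tuples, expansion in their eigenbases gives
$$\|f(Q)-f(Q')\|_2^2\le\operatorname{Lip}(f)^2\sum_i\|Q^{(i)}-Q'^{(i)}\|_2^2.$$
The replacement therefore costs at most $CH^2N^{D-1}\log(2N)$. All resulting operators, and their adjoints, are diagonal in one orthonormal basis.

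For $k=2$, summing $CLN\log(2N)$ over the intervals proves the claim. In general we obtain
$$\kappa_\lambda\le CL^2\log(2L)\cdot\frac1{d_\lambda}\sum_\Lambda\frac1{1+h(\Lambda)} .$$
At the real pattern in which every entry is the mean of the two above it, $h\ge g/2$. Contracting towards this point shows that, for $t\ge1$,
$$\operatorname{vol}\{h\ge t+1\}\ge\Big(1-\frac{Ct}{g+1}\Big)\operatorname{vol}\{h\ge-1\}.$$
Rounding to $\mathbb Z^D$ changes $h$ by at most $1$. So the proportion of patterns with $h<t$ is at most $Ct/(g+1)$. Summing over dyadic $t\le CL$ completes the proof. $\square$

Next we make the measurement in this basis exactly unbiased, allowing randomness for the moment.

**Lemma 3.** *There is a random tuple $(Y_a)_{a\ge1}$ of commuting self-adjoint operators on $\mathcal H_\lambda$, taking at most $k^2d_\lambda^2$ values, with*
$$\mathbb EY_a=J_\lambda(T_a),\qquad\sum_aY_a^2\le(q_\lambda+\eta_\lambda)I.$$
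*Here $0\le\eta_\lambda\le CL^2$. If $g^2>16(s_\lambda+\kappa_\lambda)$, then also $\eta_\lambda\le36(s_\lambda+\kappa_\lambda)$.*

*Proof.* Carathéodory's theorem gives the bound on the number of values, so we may ignore it. For the first estimate, choose $a$ uniformly, put $Y_a=(k^2-1)J_\lambda(T_a)$, and let the other operators be zero.

For the second, let $(\psi_\alpha)$ be a basis attaining $\kappa_\lambda$. Define $x_\alpha$ by $\operatorname{Tr}x_\alpha A=\langle\psi_\alpha,J_\lambda(A)\psi_\alpha\rangle$, and write $x_\alpha=U_\alpha x_\alpha^\downarrow U_\alpha^*$. Give $(\alpha,U)$ the probability distribution $\langle\psi_\alpha,P_{\lambda,U}\psi_\alpha\rangle\,dU$. By Example 2, the conditional mean of $U\lambda^\uparrow U^*$ given $\alpha$ is $x_\alpha$. Hence
$$\mathbb E\|U\lambda^\uparrow U^*-x_\alpha\|_2^2=|\lambda^\uparrow|^2-\mathbb E\|x_\alpha\|_2^2=s_\lambda+\kappa_\lambda.$$

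Consider the doubly stochastic matrix $B_{ij}=\mathbb E|(U^*U_\alpha)_{ij}|^2$. The Hoffman–Wielandt and triangle inequalities give
$$b:=\sum_{i,j}B_{ij}(\lambda_i-\lambda_j)^2\le\mathbb E\|U\lambda^\uparrow U^*-U_\alpha\lambda^\uparrow U_\alpha^*\|_2^2\le4(s_\lambda+\kappa_\lambda).$$
The off-diagonal entries of $B$ thus have sum at most $1/4$, so $E=I-B$ has norm at most $1/2$. Put $\nu=B^{-1}\lambda$; its coordinates have sum $n$. We have $2\langle\lambda,E\lambda\rangle=b$, and $|E\lambda|^2,|E^t\lambda|^2\le b$ by convexity. Therefore
$$|\nu|^2=|\lambda|^2+2\langle\lambda,E\lambda\rangle+2\langle E^t\lambda,B^{-1}E\lambda\rangle+|B^{-1}E\lambda|^2\le|\lambda^\uparrow|^2+9b.$$

Now choose a Haar unitary $U$, measure in the basis $\pi_\lambda(U^*)\psi_\alpha$, and report $U^*U_\alpha\nu U_\alpha^*U$. In the state $v_\lambda$, the mean output is invariant under diagonal unitaries and has diagonal $B\nu=\lambda$. So the two sides of (3) have equal expectations in $v_\lambda$, and by covariance in every $\pi_\lambda(U)v_\lambda$.

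These expectations determine an operator $X$. Indeed, up to scalars these vectors include $\pi_\lambda(A)v_\lambda$ for all invertible $A$. The function $\langle\pi_\lambda(A)v_\lambda,X\pi_\lambda(A')v_\lambda\rangle$ is antiholomorphic in $A$ and holomorphic in $A'$, so it is determined by its values at $A=A'$. Thus (3) holds, and the traceless coordinates of the output give the required tuple. $\square$

## 5 Estimation by commuting observables

We now remove both the randomness and the need for an ancilla. Large multiplicity spaces supply the randomness. They also have room for Naimark dilations of the blocks with small multiplicity. The growth of dimensions towards the maximally mixed state is likewise the resource in Ogata's proof [8].

**Theorem 2.** *Fix $k\ge2$. For all large $n$ there is an unbiased commuting scheme such that, for every $\rho$,*
$$\operatorname{Tr}V_n(\rho)\le R_n(\rho)+Cn^{-3/2}\log^6n .$$
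*For $k=2$ the last term can be replaced by $C(\log n/n)^{3/2}$. For every $k$ and each fixed $\rho\ne I/k$, it can be replaced by a term exponentially small in $n$.*

*Proof.* Call $\lambda$ *central* if $|\lambda-(n/k)\mathbf 1|^2\le Kn\log n$, where $K=K(k)$ is large. By (1), all central multiplicities are exponentially large. By (2) at $I/k$, the other multiplicities are at most $k^nn^{-K/2}$. The largest multiplicity $m_\mu$ is at least $k^n(n+1)^{-k^2}$, so $\mu$ is central.

*Noncentral blocks.* By Carathéodory's theorem, the POVM of Example 2 on $\mathcal H_\lambda$ can be replaced by at most $k^2d_\lambda^2+1$ of its rank-one elements, reweighted so that normalization and (3) are preserved. Naimark's theorem gives commuting operators on a space of at most this dimension containing $\mathcal H_\lambda$. Their compressions are $J_\lambda(T_a)$, and their squares sum to $q_\lambda I$.

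Do this for every copy of every noncentral $\mathcal H_\lambda$. If $K$ is large, the total number $b$ of added dimensions is at most $n^{-3}m_\mu$. Place them inside $b$ copies of $\mathcal H_\mu$, and extend the operators by zero on the rest of these copies. This defines commuting $X_a$ on the noncentral blocks together with $\mathcal H_\mu\otimes\mathbb C^b$.

Let $Z_a$ be the compression of $X_a$ to $\mathcal H_\mu\otimes\mathbb C^b$, so $\|Z_a\|\le Cn$. Take $k^2-1$ further subspaces of this form in block $\mu$. On the $a$-th put $X_a=-Z_a$ and let the other operators vanish. The $k^2b$ copies used so far contribute zero to each $[X_a]_\mu$, and at most $CI$ to $[\sum_aX_a^2]_\mu$.

*Central blocks.* Let the tuple of Lemma 3 take the values $Y^i$ with probabilities $w_i>0$. On $n_i=\lceil(1-n^{-2})w_im_\lambda\rceil$ unused copies of $\mathcal H_\lambda$ put
$$X_a=\frac{w_im_\lambda}{n_i}\,Y_a^i.$$
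For large $n$ there are enough copies, also when $\lambda=\mu$. On the remaining copies put $X_a=0$.

The $X_a$ commute and satisfy $[X_a]_\lambda=J_\lambda(T_a)$ for every $\lambda$. In a central block, $[\sum_aX_a^2]_\lambda\le(q_\lambda+\eta_\lambda+C)I$. Hence
$$\operatorname{Tr}V_n(\rho)-R_n(\rho)\le\frac1{n^2}\sum_{\lambda\text{ central}}\operatorname{Prob}_\rho(\lambda)(\eta_\lambda+C).\tag{8}$$
Here $\eta_\lambda\le Cn\log n$, so (2) proves the exponential estimate. If $k=2$, then $g=\sqrt2(L-1)$, and Lemmas 2 and 3 give $\eta_\lambda\le CL\log(2L)$. This proves the qubit estimate.

*Small gaps.* For general $k$ put $w=\lfloor\sqrt{n/\log n}\rfloor$. By (2) we may assume $\|\rho-I/k\|_2\le C/w$, since otherwise the central blocks have total probability at most $1/n$. We claim that
$$\operatorname{Prob}_\rho(\lambda\text{ central},\ \lambda_i-\lambda_{i+1}=t)\le C(t+1)^2/w^3\qquad(0\le t\le w).\tag{9}$$

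Let $\det_j$ denote the $j$-th leading principal minor, and put $\lambda_{k+1}=0$. Then $\langle v_\lambda,\pi_\lambda(A)v_\lambda\rangle=\prod_j\det_j(A)^{\lambda_j-\lambda_{j+1}}$. By (1) and Schur's lemma, $\operatorname{Prob}_\rho(\lambda)$ is proportional to $\Delta(l)^2f(\lambda)$, where
$$f(\lambda)=\frac1{\prod_jl_j!}\int\prod_j{\det}_j(kU^*\rho U)^{\lambda_j-\lambda_{j+1}}\,dU.$$
In the region $|\lambda-(n/k)\mathbf 1|=O(\sqrt{n\log n})$, these minors and the ratios $l_j/l_{j'}$ are $1+O(1/w)$. Moving one unit between two parts therefore changes $\log f$ by $O(1/w)$.

Let $\xi$ have its first $i$ coordinates equal to $k-i$ and the others equal to $-i$. For $w\le r\le2w$, adding $r\xi$ to $\lambda$ decreases no factor of $\Delta(l)$, and it raises the factor $t+1$ to at least $w$. So it multiplies the probability by at least $cw^2/(t+1)^2$. For fixed $i$ and $t$ the map $(\lambda,r)\mapsto\lambda+r\xi$ is injective, and (9) follows.

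Put $g_0=C_1n^{1/3}\log n$ with $C_1$ large. For central $\lambda$ with $g\ge g_0$, Lemmas 2 and 3 give $\eta_\lambda\le Cn\log^3n/g$. By (9), the sum in (8) is at most
$$\frac{Cn\log^3n}{w}+Cn\log n\Big(\frac{g_0}w\Big)^3\le C\sqrt n\,\log^6n.\qquad\square$$

The power $n^{-3/2}$ cannot be improved, and a logarithm is necessary.

**Theorem 3.** *Fix $k\ge2$. For all large $n$ and every unbiased commuting scheme, there is a state $\rho$ with*
$$\int\operatorname{Tr}V_n(U\rho U^*)\,dU\ge R_n(\rho)+c\Big(\frac{\log n}{n}\Big)^{3/2}.$$

*Proof.* We may assume that the excess at $I/k$ is at most $(\log n/n)^{3/2}$.

*Step 1: comparison with Example 2.* Let $(\psi_\alpha)$ be a joint orthonormal eigenbasis of the scheme, with outcomes $x_\alpha$. Define the measure
$$\gamma(\alpha,\lambda,dU)=d_\lambda\langle\psi_\alpha,(P_{\lambda,U}\otimes I)\psi_\alpha\rangle\,dU.$$
Each $\alpha$ has mass $1$, and each $\lambda$ has mass $N_\lambda=d_\lambda m_\lambda$. Write $z=U\lambda^\uparrow U^*$. For fixed $\lambda$, unbiasedness of both schemes gives $\int_\lambda\operatorname{Tr}(x_\alpha z)\,d\gamma=N_\lambda\langle\lambda,\lambda^\uparrow\rangle$. Therefore
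$$\int_\lambda\|x_\alpha-z\|_2^2\,d\gamma=N_\lambda(\varepsilon_\lambda+2s_\lambda).\tag{10}$$
By (2), (5) and our assumption, the sum of (10) over all $\lambda$ is at most $k^nn^{1/2+o(1)}$.

Let $u$ be the projection onto $Ue_1$, let $u_\alpha$ be the projection onto a top eigenvector of $x_\alpha$, and put $\delta=\|u-u_\alpha\|_2$. We have $\operatorname{Tr}z(u-u_\alpha)\ge(\lambda_1-\lambda_2)\delta^2/2$ and $\operatorname{Tr}x_\alpha(u-u_\alpha)\le0$. Hence
$$\|x_\alpha-z\|_2\ge(\lambda_1-\lambda_2)\,\delta/2.\tag{11}$$

*Step 2: choice of the state.* From now on $L=\beta\sqrt{n\log n}$, where $\beta=\beta(k)>0$ is small. Let $\rho$ have eigenvalues $p_i=1/k+(k+1-2i)L/n$. If $|\lambda-np|=O(\sqrt n)$, all consecutive gaps of $\lambda$ are $(2+o(1))L$.

In Weyl's formula $\operatorname{Tr}\pi_\lambda(\rho)=\det(p_i^{l_j})/\Delta(p)$, every other term of the determinant is then at most $e^{-cL^2/n}=o(1)$ times the diagonal term. Together with (1), this gives
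$$d_\lambda\asymp L^D,\qquad m_\lambda\asymp(L/n)^D\binom n\lambda,\qquad\operatorname{Tr}\pi_\lambda(\rho)\asymp(n/L)^D\prod_ip_i^{\lambda_i}.$$
By Stirling's formula,
$$\operatorname{Prob}_\rho(\lambda)\asymp n^{-(k-1)/2},\qquad N_\lambda\asymp k^nn^{-(k-1)/2}(\log n)^De^{-k|\lambda-(n/k)\mathbf 1|^2/2n}.\tag{12}$$

Parametrize partitions by their first $k-1$ parts, and put $w=\lfloor\sqrt{n/\log n}\rfloor$. Take a lattice cube of side $w\lfloor\sqrt{\log n}\rfloor$ with a corner at $(\lfloor np_i\rfloor)_{i<k}$, and divide it into cubes of side $w$. Fix one of these, $W$, and put $N=\sum_{\lambda\in W}N_\lambda$. By (12), the $N_\lambda$ are comparable within distance $w$ of $W$. If $\beta$ is small, then $N\ge k^nn^{-1/12}$.

Let $\mathcal A$ consist of those $\alpha$ for which $|x_\alpha^\downarrow-\mu^\uparrow|\le n^{1/3}$ for some $\mu\in W$. We claim that, with $\tau=n^{-1/13}$,
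$$\gamma(\alpha\in\mathcal A,\lambda\notin W)+\gamma(\alpha\notin\mathcal A,\lambda\in W)\le\tau N.\tag{13}$$
On these events, either $\|x_\alpha-z\|_2>n^{1/3}$, or $\lambda\notin W$ lies within $3n^{1/3}$ of $W$. By Step 1 and Chebyshev's inequality, the first case has mass at most $k^nn^{-1/6+o(1)}$. The second has mass at most $CNn^{1/3}/w$. This proves (13).

*Step 3: a dimension count at each scale.* Let $t$ be an integer with $30\tau L\le t\le L/(2k)$. Define the contraction
$$A:\mathcal H^{\otimes n}\to L^2\Big(U(k);\bigoplus_{\lambda\in W}\mathbb C^{m_\lambda}\Big),\qquad(A\psi)(U)=\bigoplus_{\lambda\in W}\sqrt{d_\lambda}\,\big(\langle\pi_\lambda(U)v_\lambda|\otimes I\big)\psi_\lambda,$$
where $\psi_\lambda$ is the component of $\psi$ in block $\lambda$. Tensor both spaces with $\mathcal H^{\otimes t}$, on which $A$ acts as the identity. Let $P$ be the projection on the target given by multiplication by $u^{\otimes t}$. On the domain put
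$$\Pi=\sum_{\alpha\in\mathcal A}|\psi_\alpha\rangle\langle\psi_\alpha|\otimes u_\alpha^{\otimes t}.$$
By (13), $\operatorname{rank}\Pi\le(1+\tau)N$.

The vector $v_\lambda\otimes e_1^{\otimes t}$ generates a copy of $\mathcal H_{\lambda'}$, where $\lambda'=\lambda+te_1$. By Schur's lemma, $A^*PA$ acts in block $\lambda\in W$ as $d_\lambda/d_{\lambda'}$ times the projection onto $\mathcal H_{\lambda'}\otimes\mathbb C^{m_\lambda}$. By (1),
$$1+\frac t{3L}\le\frac{d_{\lambda'}}{d_\lambda}=\prod_{i\ge2}\Big(1+\frac t{l_1-l_i}\Big)\le2.$$
Intersecting the range of $A^*PA$ with $\ker\Pi$, we see that $PA(I-\Pi)$ has at least $(t/(3L)-\tau)N$ singular values that are $\ge1/\sqrt2$.

Cut the space of self-adjoint matrices by a uniformly shifted cubic grid of side $1/(10k\sqrt t)$. Rank-one projections satisfy
$$\|u^{\otimes t}-u'^{\otimes t}\|^2=\|u^{\otimes t}(I-u'^{\otimes t})\|_2^2=1-(\operatorname{Tr}uu')^t\le\min\{1,\,t\|u-u'\|_2^2\}.\tag{14}$$
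For a cell $Q$, let $\chi_Q$ be multiplication by the indicator of $u\in Q$. Let $\chi'_Q$ project onto the span of the $\psi_\alpha$ with $\alpha\in\mathcal A$ and $u_\alpha\in Q$. Put $A'=\sum_Q\chi_QA\chi_Q'$.

The operator $PA'(I-\Pi)$ is block diagonal with respect to the cells. On each block, (14) shows that both $P$ and $\Pi$ are within $1/10$ of one fixed projection acting on $\mathcal H^{\otimes t}$ alone. Hence $\|PA'(I-\Pi)\|\le1/5$. Since $1/\sqrt2-1/5>1/2$, it follows that
$$\|P(A-A')(I-\Pi)\|_2^2\ge\frac14\Big(\frac t{3L}-\tau\Big)N.$$

We now evaluate the left side separately for each $\alpha$. The indices outside $\mathcal A$ contribute at most $\tau N$, by (13). The others contribute the $\gamma$-integral of $1-(\operatorname{Tr}uu_\alpha)^t$ over the event that $\lambda\in W$ and the grid separates $u$ from $u_\alpha$. Separation has probability at most $C\sqrt t\,\delta$. Averaging over the grid and using $t\ge30\tau L$ gives
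$$\int_{\lambda\in W}\min\{1,(t\delta^2)^{3/2}\}\,d\gamma\ge\frac{ctN}L.\tag{15}$$

*Step 4: summing the scales.* At least $c\log n$ powers of two are admissible values of $t$. Moreover,
$$\sum_{t=2^i}t^{-1}\min\{1,(t\delta^2)^{3/2}\}\le C\delta^2.$$
Thus (15) implies $\int_{\lambda\in W}\delta^2\,d\gamma\ge cN\log n/L$. By (10) and (11),
$$\sum_{\lambda\in W}N_\lambda(\varepsilon_\lambda+2s_\lambda)\ge cNL\log n.$$
The weights $N_\lambda$ are comparable, $\varepsilon_\lambda\ge0$, and $s_\lambda=O(L)$. So the arithmetic mean of $\varepsilon_\lambda$ over $W$ is at least $cL\log n$.

This holds for every small cube $W$. By (5) and (12), the average excess on the orbit of $\rho$ is at least $cL\log n/n^2$, as claimed. $\square$

Step 3 is a quantitative form of the index obstruction to localized orthonormal bases; see Hastings and Loring [16]. A similar logarithm occurs for Gabor bases in the finite Balian–Low theorem of Nitzan and Olsen [17]. In Theorem 3 the basis is arbitrary and may mix different blocks.

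## 6 The case of a qubit

For $k=2$, Theorems 2 and 3 match.

**Corollary.** *For a qubit, with the infimum taken over unbiased commuting schemes,*
$$\inf\ \sup_\rho\big(\operatorname{Tr}V_n(\rho)-R_n(\rho)\big)\asymp\Big(\frac{\log n}n\Big)^{3/2}\qquad(n\to\infty).$$

**Example 3.** Let $\rho=(I+\theta\cdot\sigma)/2$. The mean squared error of the Bloch vector is twice the Hilbert–Schmidt error. For the complementary measurement favoured in [1] it equals $(9-3|\theta|^2)/n$.

For $n=3$, the partitions $(3,0)$ and $(2,1)$ have probabilities $(1\pm|\theta|^2)/2$. The least unbiased error, averaged over the sphere of radius $|\theta|$, is therefore
$$2R_3=\frac{17-|\theta|^2}9,$$
compared with $3-|\theta|^2$ for the complementary measurement.

For large $n$, (4) and Theorem 2 give three commuting, exactly unbiased observables with error at most
$$\frac{3+2|\theta|-|\theta|^2+o(1)}n.$$
The leading term is the asymptotic bound for general joint measurements found by Hayashi and Matsumoto [4]. It improves on the complementary measurement by a factor $3$ at the centre of the Bloch ball and by $3/2$ on its boundary. $\square$

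## 7 Conclusion

The least mean squared error of an unbiased state estimate, averaged over a unitary orbit, is $R_n(\rho)$ for every dimension and sample size. For fixed $k$ and large $n$, commuting observables achieve its leading term at all states. Within the framework of [1], the error can thus be reduced from order $k^3/n$ to order $k/n$, and the average cannot be reduced further. Projecting the estimate onto the density matrices preserves the upper bounds, but the lower bounds concern unbiased estimates only.

Commuting observables never attain the average optimum exactly on the orbit of an invertible state. Their least worst-case excess lies between constant multiples of $n^{-3/2}\log^{3/2}n$ and $n^{-3/2}\log^6n$, and it has the former order for a qubit. The power of the logarithm for $k\ge3$ and the dependence of the constants on $k$ are not determined here.

## References

1. D. Petz, K. M. Hangos and A. Magyar, Point estimation of states of finite quantum systems, arXiv:quant-ph/0610124.
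2. A. J. Scott, Tight informationally complete quantum measurements, *J. Phys. A* **39** (2006), 13507.
3. A. Roy and A. J. Scott, Weighted complex projective 2-designs from bases: optimal state determination by orthogonal measurements, arXiv:quant-ph/0703025.
4. M. Hayashi and K. Matsumoto, Asymptotic performance of optimal state estimation in qubit system, *J. Math. Phys.* **49** (2008), 102101.
5. J. Kahn and M. Guţă, Local asymptotic normality for finite dimensional quantum systems, *Commun. Math. Phys.* **289** (2009), 597.
6. M. Keyl, Quantum state estimation and large deviations, *Rev. Math. Phys.* **18** (2006), 19.
7. A. Pelecanos, J. Spilecki and J. Wright, The debiased Keyl's algorithm: a new unbiased estimator for full state tomography, arXiv:2510.07788.
8. Y. Ogata, Approximating macroscopic observables in quantum spin systems with commuting matrices, arXiv:1111.5933.
9. D. Herrera, Constructing nearby commuting matrices for reducible representations of $su(2)$ with an application to Ogata's theorem, arXiv:2212.06012.
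10. W. Fulton and J. Harris, *Representation Theory: A First Course*, Springer, 1991.
11. M. Keyl and R. F. Werner, Estimating the spectrum of a density operator, *Phys. Rev. A* **64** (2001), 052311.
12. E. H. Lieb and J. P. Solovej, Proof of an entropy conjecture for Bloch coherent spin states and its generalizations, *Acta Math.* **212** (2014), 379.
13. I. D. Berg, On approximation of normal operators by weighted shifts, *Michigan Math. J.* **21** (1975), 377.
14. A. I. Molev, Gelfand–Tsetlin bases for classical Lie algebras, in *Handbook of Algebra*, Vol. 4, Elsevier, 2006.
15. G. E. Baird and L. C. Biedenharn, On the representations of the semisimple Lie groups. II, *J. Math. Phys.* **4** (1963), 1449.
16. M. B. Hastings and T. A. Loring, Almost commuting matrices, localized Wannier functions, and the quantum Hall effect, arXiv:0910.5490.
17. S. Nitzan and J.-F. Olsen, Balian–Low type theorems in finite dimensions, *Math. Ann.* **373** (2019), 643.
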